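# FINDING A STATIONARY EXPORT PLAN IS CLS-COMPLETE WITH THREE INTERCONNECTS, OR WITH TWO UNDER UNCERTAINTY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the complexity of finding a first-order optimal plan in the joint optimization of power dispatch and spot-market exports. Dispatch is a single-commodity network flow with linear costs and finitely many listed scenarios. Revenues are separable and quadratic, exports lie in a box, and the data and tolerance are written in binary. The problem is solvable in polynomial time with one export interconnect, and with two if there is a single scenario or no first-stage decision. It is complete for the class CLS with three interconnects and no uncertainty. It is also CLS-complete with two interconnects, two scenarios and one storage dam. Both lower bounds follow from a synthesis theorem: up to a fixed quadratic and a scale factor, the nodal prices of a polynomial-size linear network can approximate the gradient of any efficiently computable smooth function of a fixed number of loads.

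## 1 INTRODUCTION

A hydroelectric authority serves its local demand over a transmission network and trades with its neighbors at a few interconnects. It schedules storage dams before it observes demand and run-of-river (ROR) generation, and routes the power afterwards. The expected cost of an export plan is then convex, but the profit need not be concave, because spot-market revenue is non-linear.

Wollega, Ghosh, and Squillante (2016) split this problem into two levels. An inner stochastic linear program supplies nodal prices, and an outer stochastic approximation uses them to update the exports. They argue that the iterates converge to the set of stationary plans, and report experiments with two interconnects. No rate is given. The structure suggests that a much faster method might exist. The non-convexity is separable and confined to two or three variables, while everything else is a minimum-cost flow. We ask whether an $\varepsilon$-stationary plan can be found in time polynomial in the size of the instance and $\log(1/\varepsilon)$.

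The relevant complexity class is CLS (Daskalakis and Papadimitriou 2011), which contains intractable problems under cryptographic assumptions (Hubáček and Yogev 2017). Fearnley et al. (2022) proved that CLS equals PPAD $\cap$ PLS, and that finding a Karush–Kuhn–Tucker (KKT) point of a smooth function of two variables, given by a circuit, is complete for it. Fearnley et al. (2024) extended completeness to box-constrained quadratic programs. The strongest result we know in this direction is that two negative eigenvalues suffice (arXiv:2612.28880, Theorem 6.1(i)).

These results allow an arbitrary convex part, so they do not answer the question for networks. The value function of a flow problem obeys substitution inequalities (Granot and Veinott 1985), and we show that these make the deterministic problem with two interconnects easy. In uncapacitated networks with fixed numbers of sources and concave-cost arcs, even the global optimum can be found in polynomial time (Tuy et al. 1995). On the negative side, parametric flows can have exponentially many breakpoints (Zadeh 1973) and can encode NP-hard questions (Disser and Skutella 2019). Hardness of stationarity needs more, since the nodal prices must be controlled at every plan.

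We obtain this control by viewing the dual of the flow problem as a network of resistors and diodes (Dennis 1959). Scellier and Mishra (2023) showed that the output voltages of such networks, with amplifiers, can approximate any continuous function. We must instead prescribe the network's total energy, without amplifiers. The difficulty is that the energy spent on a computation normally swamps its output. Our construction makes the energy spent equal to a fixed quadratic, whatever is being computed. It borrows geometric gate weights, backpropagation through optimality conditions, and perturbation-robust interpolation on shifted grids from Fearnley et al. (2024). Other borrowed devices are credited where they are used.

For the model of Section 2, our contributions are:

- A polynomial-time algorithm for one interconnect, and for two interconnects when there is one scenario or no dam (Theorem 1).
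- A synthesis theorem that embeds any efficiently computable smooth function of a fixed number of variables in the value function of a linear minimum-cost flow problem (Theorem 2).
- CLS-completeness for three interconnects and one scenario, and for two interconnects, two scenarios and one dam (Theorem 3). With Theorem 1, this classifies every combination of these three counts.
- CLS-hardness when the expected cost is continuously differentiable (Corollary 1), and for KKT points of single-commodity flow with only two non-linear arcs (Corollary 2).

Section 2 states the model, and Section 3 gives the algorithm. Section 4 proves the synthesis theorem, which Section 5 uses to build the hard instances.

## 2 PROBLEM FORMULATION

The network is a directed graph with a ground node $0$, which supplies the balance of power. Nodes $1,\dots,K$ are interconnects, where $K$ is fixed. The export plan $e$ ranges over a rational box $E\subset\mathbb R^K$, and negative exports are imports. The authority solves

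$$\max_{e\in E}\quad p(e)=r(e)-c(e),\qquad r(e)=\sum_{k=1}^K r_k(e_k), \tag{OUTER}$$

where each $r_k$ is a quadratic polynomial. The dam outputs $x$ are chosen in the first stage:

$$c(e)=\min_{0\le x\le \bar x}\quad b^\top x+\mathbb E_\omega H(x,e,\omega). \tag{INNER-I}$$

The arc flows $y$ are chosen once the scenario $\omega$ is known:

$$H(x,e,\omega)=\min_{0\le y\le g_\omega}\ \Big\{a^\top y:\ \text{the net inflow at each } v\ne0 \text{ is } d_{v\omega}+e_v-x_v\Big\}. \tag{INNER-II}$$

Here $e_v=0$ away from the interconnects and $x_v=0$ away from the dams. Except in Corollary 1, the scenarios and their probabilities are listed in the input, as in a sample-average approximation. All data are rational and written in binary. We assume that $c$ is finite on $E$, which can be checked at the corners.

A plan $e\in E$ is **$\varepsilon$-stationary** if the directional derivatives of the profit satisfy

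$$p'(e;e'-e)\le\varepsilon\|e'-e\|_\infty\qquad\text{for all } e'\in E. \tag{1}$$

Every local maximum satisfies (1). The condition can be checked by linear programming, since it says that $e$ minimizes $c(e')-\nabla r(e)^\top e'+\varepsilon\|e'-e\|_\infty$ over $e'\in E$. We write STATIONARY-PLAN for the problem of finding such a plan, given an instance and a rational $\varepsilon>0$.

### 2.1 Formulation Details

For convenience we allow negative costs and demands, arcs into the ground, and random line capacities. The physical model of Wollega, Ghosh, and Squillante (2016) has none of these. They can be removed whenever (INNER-II) is feasible for all $x$, $e$ and $\omega$, as it is in our hard instances. The first two steps are standard (Ahuja, Magnanti, and Orlin 1993, Section 2.4).

1. Reverse each arc of negative cost by replacing its flow $y$ with $g-y$. This shifts the demands and adds a constant to the cost.
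2. Replace an arc $(v,w)$ of random capacity $g$ by a new node of demand $g$. Feed that node from $v$ at the original cost and from $w$ at no cost, and subtract $g$ from the demand of $w$. The new arcs have a large fixed capacity.
3. Make the old ground an ordinary node with a large demand $D$. Feed it from a new ground through a generator arc of capacity $2D$ and cost $M$, where $M$ exceeds the sum of all other arc costs. Replace each negative demand by a free ROR generator of that capacity.

After step 3, an optimal flow runs every free generator at capacity. Otherwise, compare it with a feasible flow that does. Their difference contains an augmenting cycle that raises a free generator and lowers the priced one, and this cycle has negative cost.

Hence $H$ changes by $M(\sum_k e_k-\sum_v x_v)$ plus a constant. Adding $M$ to each dam cost and $Me_k$ to each revenue restores $p$ up to a constant.

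## 3 BI-LEVEL BISECTION

Let $\Lambda=\max(1,|r_1''|,\dots,|r_K''|)$, and define the proximal step

$$T(e)=\arg\min_{e'\in E}\Big\{c(e')-\nabla r(e)^\top e'+\tfrac\Lambda2\|e'-e\|_2^2\Big\}. \tag{2}$$

This is a convex quadratic program, so it can be solved exactly in polynomial time (Kozlov, Tarasov, and Khachiyan 1980). Proximal maps are non-expansive, so $T$ is 2-Lipschitz in the Euclidean norm.

Write $e^+=T(e)$. The optimality condition of (2) gives, for $e'\in E$,

$$p'(e^+;e'-e^+)\le\big(\nabla r(e^+)-\nabla r(e)+\Lambda(e^+-e)\big)^\top(e'-e^+)\le2\Lambda\|e^+-e\|_1\|e'-e^+\|_\infty .$$

Strong convexity in (2) gives $c(e^+)\le c(e)+\nabla r(e)^\top(e^+-e)-\Lambda\|e^+-e\|_2^2$. Combining this with $|r_k''|\le\Lambda$, we obtain the following.

**Lemma 3.1.** *Let $\delta=\varepsilon/(2K\Lambda)$. If $\|T(e)-e\|_\infty\le\delta$, then $T(e)$ is $\varepsilon$-stationary. For every $e\in E$, $p(T(e))\ge p(e)+\frac\Lambda2\|T(e)-e\|_2^2$.*

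Now let $K=2$ and consider a single flow problem. Take optimal flows $y,y'$ for plans $e\le e'$. The difference $y'-y$ decomposes, without cancellation on any arc, into cycles and paths from the ground to nodes 1 and 2. Let $w$ be the sum of the paths that end at node 1. Then $y+w$ and $y'-w$ are feasible for $(e_1',e_2)$ and $(e_1,e_2')$. This gives the classical inequality

$$c(e_1',e_2)+c(e_1,e_2')\le c(e)+c(e'). \tag{3}$$

With one scenario, the dams are simply arcs out of the ground. With no dam, $c$ is an average of flow values. So (3) holds in both cases.

Order the plans by $e\preceq e'$ if $e_1\le e_1'$ and $e_2\ge e_2'$. By (3), $c$ is submodular in this order. Up to a constant, the objective of (2) is

$$c(e')+\tfrac\Lambda2\|e'\|_2^2-\sum_k\big(r_k'(e_k)+\Lambda e_k\big)e_k',$$

and each $r_k'(e_k)+\Lambda e_k$ is nondecreasing. The objective is therefore submodular in $e'$ and has decreasing differences in $(e',e)$. The unique minimizer of such a function is monotone in the parameter (Topkis 1978).

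**Lemma 3.2.** *If $K=2$ and there is one scenario or no dam, then $T$ preserves $\preceq$.*

A monotone self-map of an $n\times n$ grid has a fixed point, which nested bisection finds in $O(\log^2 n)$ evaluations (Dang, Qi, and Ye 2011). This leads to Algorithm 1.

> **Algorithm 1** Bi-level Bisection
>
> **Given:** an instance with $K=1$, or one covered by Lemma 3.2, and $\delta=\varepsilon/(2K\Lambda)$.
>
> 1. If $K=1$, bisect on the sign of $T(e)-e$ until $|T(e)-e|\le\delta$.
> 2. If $K=2$, place a grid of mesh at most $\delta$ on $E$. Find a fixed point $e$ of the monotone map that applies $T$ and rounds each coordinate down to the grid.
> 3. Return $T(e)$.

**Theorem 1** *STATIONARY-PLAN is in CLS for every fixed $K$. It is solvable in polynomial time if $K=1$, or if $K=2$ and there is one scenario or no dam.*

*Proof.* For $K=1$, the function $T(e)-e$ is 3-Lipschitz, nonnegative at the left end of $E$ and nonpositive at the right end. The claims about Algorithm 1 therefore follow from Lemmas 3.1 and 3.2.

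For any $K$, finding a $\delta$-approximate fixed point of a polynomial-time Lipschitz self-map of a box is in PPAD (Etessami and Yannakakis 2010). For membership in PLS, note that $c$ is the value of a linear program, so $p$ has a Lipschitz constant with polynomially many bits. Choose a grid on which rounding changes $p$ by at most $\Lambda\delta^2/4$. Applying $T$ and rounding then gains at least $\Lambda\delta^2/4$, unless $\|T(e)-e\|_\infty\le\delta$. The problem is thus in PPAD $\cap$ PLS $=$ CLS. □

## 4 NETWORK SYNTHESIS

This section concerns a deterministic network without dams. Let $C(u)$ be its minimum cost when loads $u\in\mathbb R^K$ are added at nodes $1,\dots,K$. Put $m=K+1$ and

$$q(u)=\tfrac12\sum_k u_k^2+\tfrac12\Big(\sum_k u_k\Big)^2=\tfrac12u^\top Qu,\qquad Q=I+\mathbf 1\mathbf 1^\top .$$

Call $f:[0,1]^K\to\mathbb R$ **admissible** if it comes with a polynomial-time procedure that evaluates $f$ and $\nabla f$ to any requested number of bits, and with a rational $L\ge1$ such that

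$$|f|\le L,\qquad\|\nabla f\|_1\le L,\qquad\|\nabla f(u)-\nabla f(u')\|_1\le L\|u-u'\|_\infty .$$

Fix such an $f$ and a rational $\gamma\in(0,1/4)$. We shall build a network whose prices are close to the gradient of $q+\lambda f$ for a small $\lambda>0$. Every number chosen below has polynomially many bits.

### 4.1 A Circuit with Robust Gradients

A *circuit* has inputs $t_1,\dots,t_K$ and two kinds of gates: rational affine functions of earlier wires, and absolute values of earlier wires. A **$\mu$-gradient** at $t$ is any vector produced by the chain rule under the following convention. An absolute-value gate whose argument at $t$ is $w$ has slope $\operatorname{sign}w$ if $|w|\ge\mu$, and an arbitrary slope in $[-1,1]$ otherwise.

We want every $\mu$-gradient to be close to $\nabla f$ on $\mathcal T=[\gamma/4,1-\gamma/4]^K$. Choose $h=2^{-n}$ with $42mLh\le\gamma/4$, and set

$$\rho=\frac1{8m},\qquad\mu=\min\Big(\rho,\frac{Lh^2}{m}\Big).$$

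For $t\in\mathcal T$ and each shift $s=0,\dots,K$, define

$$\tau^s_k=\frac{t_k}{h}+\frac sm\in[0,2^n),\qquad\Delta_s=\min_k\operatorname{dist}(\tau^s_k,\mathbb Z).$$

Each coordinate is at distance less than $4\rho$ from $\mathbb Z$ for at most one shift. There are $K+1$ shifts, so one of them has $\Delta_s\ge4\rho$.

*Computing $\Delta_s$.* Start from $w_0=\tau_k^s$ and set $w_j=|w_{j-1}-2^{n-j}|$ for $j=1,\dots,n$. Then $\operatorname{dist}(\tau^s_k,\mathbb Z)=\frac12-|w_n-\frac12|$. Minima are computed as $\min(v,w)=(v+w-|v-w|)/2$. A $\mu$-gradient of a minimum is a convex combination of those of its arguments, and it ignores the larger argument if $|v-w|\ge\mu$. It follows that every $\mu$-gradient of $\Delta_s$ has $\ell_1$-norm at most $1/h$.

*Computing a tangent plane.* Suppose that $\Delta_s\ge\rho$. The function $\operatorname{clip}(w)=(|w|-|w-1|+1)/2$ equals 0 for $w\le-\frac12$ and 1 for $w\ge\frac32$. In both ranges its $\mu$-gradient is zero. Starting from $R_k=\tau^s_k$, perform

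$$\beta_j=\operatorname{clip}\big(\tfrac12+(R_k-2^j)/\rho\big),\qquad R_k\leftarrow R_k-2^j\beta_j,\qquad j=n-1,\dots,0.$$

This yields the binary digits of $\lfloor\tau^s_k\rfloor$ and leaves the fractional part $R_k\in[\rho,1-\rho]$. The digits determine the cell corner $o=t-hR\in[0,1]^K$.

The gate $\operatorname{clip}(\frac72-2\beta-2\beta')$ computes NAND. A polynomial number of such gates therefore compute the binary digits of numbers $\hat f,\hat g$ with

$$|\hat f-f(o)|\le Lh^2/2,\qquad\|\hat g-\nabla f(o)\|_1\le Lh.$$

All these digits have zero $\mu$-gradient. The product of a digit $\beta$ with $R_k$ is $(R_k+\beta-1)^+$, and its argument has magnitude at least $\rho$. We can thus compute $A_s=\hat f+h\sum_k\hat g_kR_k$, whose only $\mu$-gradient is $\hat g$. Taylor's theorem gives

$$|A_s-f(t)|\le2Lh^2,\qquad\|\hat g-\nabla f(t)\|_1\le2Lh\qquad\text{when }\Delta_s\ge\rho. \tag{4}$$

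When $\Delta_s<\rho$ the wire $A_s$ is meaningless, but a gate-by-gate estimate gives a bound $|A_s|\le B$ on all of $\mathcal T$.

*Combining the shifts.* The output of the circuit is

$$\Phi=\min_s\Phi_s,\qquad\Phi_s=A_s-\frac{5Lh^2}{\rho}\Delta_s+\frac{B+L}{\rho}(2\rho-\Delta_s)^+ .$$

A shift with $\Delta_s\ge4\rho$ has $\Phi_s\le f(t)-18Lh^2$. A shift with $\Delta_s<3\rho$ has $\Phi_s\ge f(t)-17Lh^2$. This follows from (4) if $\Delta_s\ge\rho$, and from the last term of $\Phi_s$ otherwise.

A shift receives positive weight in a $\mu$-gradient of $\Phi$ only if $\Phi_s<\Phi+K\mu<\Phi+Lh^2$. Such a shift therefore has $\Delta_s\ge3\rho$. Its last term has zero $\mu$-gradient, so its $\mu$-gradients are within $2Lh+5Lh/\rho\le42mLh$ of $\nabla f(t)$. We have proved the following.

**Lemma 4.1.** *For $t\in\mathcal T$, every $\mu$-gradient $g$ of $\Phi$ satisfies $\|g-\nabla f(t)\|_1\le\gamma/4$.*

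### 4.2 A Network of Resistors and Diodes

We first rescale the wires $z_1,\dots,z_N$. The first $K$ gates are $z_k=t_k/(2m)$, and no other gate reads the inputs. An absolute-value gate inherits the scale factor of its argument. Every other affine gate is scaled down until its coefficients, excluding the constant term, have absolute sum at most $\frac12$.

The output becomes $z_N=\kappa\Phi$ for some $\kappa>0$. Let $\mu_0$ be $\mu$ times the smallest scale factor. Every $\mu_0$-gradient of the new circuit is $\kappa$ times a $\mu$-gradient of $\Phi$.

Write $\ell_j$ for the function of an affine gate $j$, and $i(j)$ for the argument of an absolute-value gate $j$. With $\delta_j=4^{-j}$ and $\nu>0$, define

$$J(t,z)=q(t)+\sum_{j\text{ affine}}\delta_j(z_j-\ell_j)^2+\sum_{j\text{ abs}}\delta_j\big(z_j^2-z_{i(j)}^2\big)-\nu z_N,$$

$$V(t)=\min_z\big\{J(t,z):\ z_j\ge|z_{i(j)}|\text{ for every absolute-value gate }j\big\}. \tag{5}$$

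Both sums are nonnegative on the feasible set and vanish when the circuit is evaluated correctly. For $\nu=0$ the energy is therefore exactly $q(t)$.

We next write $J$ as a sum of squares plus an affine function. Put $t_0=-\sum_{k=1}^K t_k$. With $i,l$ ranging over $0,\dots,K$,

$$q=\tfrac12\sum_it_i^2=\frac1{2m}\sum_{i<l}(t_i-t_l)^2,\qquad\sum_i(t_k-t_i)^2=mt_k^2+2q .$$

Let $\theta_{ki}=\mathbb 1[i=k]-1/m$, which lies in $(-1,1)$. For any numbers $\varphi_+,\varphi_-$,

$$B_k(\varphi_+,\varphi_-):=\sum_i\sum_\pm(1\pm\theta_{ki})(t_i-\varphi_\pm)^2=4q+m(\varphi_+^2+\varphi_-^2)-2t_k(\varphi_+-\varphi_-). \tag{6}$$

Expanding the first $K$ gates now gives

$$J=\alpha q+\sum_{k=1}^K\frac{\delta_k}{4m^3}\sum_i(t_k-t_i)^2+\sum_{k=1}^K\frac{\delta_k}{4m}B_k(z_k,-z_k)+z^\top Pz+(\text{affine in }z), \tag{7}$$

where $\alpha=1-(\frac1m+\frac1{2m^3})\sum_{k\le K}\delta_k>\frac12$. The form $z^\top Pz$ consists of $\sum_{k\le K}\delta_kz_k^2/2$ and the quadratic parts of the terms for gates $j>K$.

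Consider the surplus $P_{jj}-\sum_{i\ne j}|P_{ij}|$. Gate $j$ contributes at least $\delta_j/2$ to it, and each later gate $l$ removes at most $\delta_l$. Since $\sum_{l>j}\delta_l<\delta_j/3$, the surplus is positive. Hence $z^\top Pz$ is positive definite and is a nonnegative combination of terms $z_j^2$ and $(z_i\pm z_j)^2$. In particular, the minimum in (5) is attained and $V-q/2$ is convex.

To remove the signs, we double the variables as in Hochbaum et al. (1993) and Gremban (1996). Give terminal $i\in\{0,\dots,K\}$ the potential $\varphi_i=t_i$. Represent wire $j$ by two nodes with intended potentials $\varphi_{j+}=z_j$ and $\varphi_{j-}=-z_j$. Call a difference of two potentials a *tension*. Every expression that we need is a multiple of a tension:

$$z_i-z_j=\varphi_{i+}-\varphi_{j+},\qquad z_i+z_j=\varphi_{i+}-\varphi_{j-},\qquad2z_j=\varphi_{j+}-\varphi_{j-}.$$

Rewrite the last two terms of (7) and the constraints $z_j\pm z_{i(j)}\ge0$ in this way. Replace $B_k(z_k,-z_k)$ by $B_k(\varphi_{k+},\varphi_{k-})$.

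The *mirror map* sends $\varphi_{j\pm}$ to $-\varphi_{j\mp}$ and fixes the terminals. Average each rewritten term with its mirror image, and add the mirror image of each constraint. By (6), the terms $B_k$ are already invariant.

The resulting problem is convex and mirror-invariant. Averaging a feasible point with its image does not raise the objective, so the minimum is attained with $\varphi_{j-}=-\varphi_{j+}$. On that subspace the problem is (5).

**Lemma 4.2.** *$V$ is finite and $\frac12$-strongly convex. Given the terminal potentials $t_0,\dots,t_K$, it is the minimum of a nonnegative combination of squared tensions plus an affine function of tensions, subject to sign constraints on tensions.*

### 4.3 The Gradient of the Energy

Assume that $\zeta:=\nu/\delta_N\le\mu_0/(N+2)$. Let $y\in\partial V(t)$, and let $z$ attain (5). Then $(t,z)$ minimizes $J-y^\top t$ over a polyhedron, so Lagrange multipliers exist.

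Let $G_j$ be the part of the Lagrangian that belongs to gate $j$, and put $k_j=\partial G_j/\partial z_j$. For an affine gate, $dG_j=k_j(dz_j-d\ell_j)$. For an absolute-value gate with $i=i(j)$,

$$G_j=\delta_j(z_j^2-z_i^2)-\beta_+(z_j-z_i)-\beta_-(z_j+z_i),\qquad\beta_\pm\ge0 .$$

Here $dG_j=k_j(dz_j-\sigma_j\,dz_i)$ for some $\sigma_j\in[-1,1]$, as complementary slackness shows:

1. If $z_j>|z_i|$, then $\beta_\pm=0$, $k_j=2\delta_jz_j$ and $\sigma_j=z_i/z_j$.
2. If $z_j=|z_i|>0$, then $\sigma_j=\operatorname{sign}z_i$.
3. If $z_j=z_i=0$, then $\sigma_j=(\beta_+-\beta_-)/(\beta_++\beta_-)$, or $0$ if both multipliers vanish.

Stationarity of the Lagrangian is the identity of linear forms

$$(\nabla q(t)-y)^\top dt-\nu\,dz_N+\sum_j dG_j=0. \tag{8}$$

Take any $dt$ and propagate it through the circuit linearized with the slopes $\sigma_j$. All the $dG_j$ then vanish. So $y=\nabla q(t)-\nu g$, where $g$ is the chain-rule gradient for these slopes.

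It remains to show that $g$ is a $\mu_0$-gradient. In (8), take $dt=0$, $dz_i=0$ for $i<j$, and $dz_j=1$, and propagate through the later gates. This gives $k_j=\nu\,dz_N$. Every linearized gate is non-expansive in the maximum norm, so $|k_j|\le\nu$.

Consequently each affine gate errs by at most $\zeta$. In case 1 we have $z_j\le\zeta$, so each absolute-value gate also errs by at most $\zeta$. By induction, every $z_i$ is within $N\zeta$ of its true value in the circuit. If that true value has magnitude at least $\mu_0$, then $z_i$ has the same sign and $|z_i|>\zeta$. Any absolute-value gate that reads $z_i$ is then in case 2 and has the correct slope. Lemma 4.1 now applies.

**Lemma 4.3.** *Let $\lambda=\nu\kappa$. For $t\in\mathcal T$ and $y\in\partial V(t)$,*

$$\|y-Qt+\lambda\nabla f(t)\|_1\le\lambda\gamma/4 .$$

### 4.4 Passing to Linear Costs

The estimate on $z$ also gives a computable bound $\bar R$ on all tensions at the optimum, valid for $t\in[0,1]^K$. We replace each squared tension by a chain of folds. The device goes back to Zadeh (1973), Ben-Tal and Nemirovski (2001), and Yarotsky (2017).

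Given nodes $v,v'$ with tension $w=\varphi_v-\varphi_{v'}$ and a number $a$, add two nodes. Constrain the potential of the first to be at least $\max(\varphi_v-a,\varphi_{v'})$, and that of the second to be at most $\min(\varphi_v-a,\varphi_{v'})$. These are four bounds on tensions. The new pair can have tension $w'$ exactly when $w'\ge|w-a|$.

Starting from a tension $\tau$, and with $a_j=\bar R2^{-j}$, use this construction to impose

$$|\tau|\le w_0\le a_0,\qquad|w_{j-1}-a_j|\le w_j\le a_j\quad(j=1,\dots,n').$$

The system is feasible exactly when $|\tau|\le\bar R$. Charge the affine cost

$$S=\sum_{j=1}^{n'}(2a_jw_{j-1}-a_j^2)=w_0^2-w_{n'}^2+\sum_{j=1}^{n'}\big[w_j^2-(w_{j-1}-a_j)^2\big].$$

Every feasible point has $S\ge\tau^2-a_{n'}^2$. Taking each $w_j$ at its lower bound gives $S\le\tau^2$. The error therefore decreases geometrically in the length of the chain. Substituting a chain for each squared tension in Lemma 4.2 gives the following.

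**Lemma 4.4.** *For any $\eta>0$, one can construct a linear program in the potentials, of size polynomial in the input and $\log(1/\eta)$, whose objective is affine in tensions and whose constraints are bounds on tensions. Its value $W(t)$ has bounded domain, satisfies $W\ge V-\eta$ everywhere, and satisfies $W\le V$ on $[0,1]^K$.*

We can now prove the main result of this section.

**Theorem 2** *Fix $K$. Given an admissible $f$ and a rational $\gamma\in(0,1/4)$ in binary, one can construct in polynomial time a rational $\lambda\in(0,1)$ and a single-commodity network with linear costs such that $C$ is finite on $[0,1]^K$ and*

$$\|\pi-\nabla q(u)-\lambda\nabla f(u)\|_1\le\lambda\gamma\qquad\text{for all }u\in[\gamma,1-\gamma]^K\text{ and }\pi\in\partial C(u). \tag{9}$$

*Proof.* Choose $\nu$ small enough for Lemma 4.3 and for $16\lambda L^2\le\gamma$. Apply Lemma 4.4 with $\eta=(\lambda\gamma/(4m^2))^2$.

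Write the objective of that linear program as a constant minus $\sum_vd_v\varphi_v$, where $\sum_vd_v=0$. Write its constraints as $\varphi_w-\varphi_v\le a_{vw}$. Form the network with demands $d_v$ and an uncapacitated arc $(v,w)$ of cost $a_{vw}$ for each constraint, with terminal 0 as the ground.

Translating all potentials so that $\varphi_0=0$ turns the other terminal potentials into $t_k-t_0=(Qt)_k$. Linear programming duality therefore gives

$$C(u)=\text{const}+\max_t\{u^\top Qt-W(t)\}.$$

This is finite, and every $\pi\in\partial C(u)$ equals $Qt$ for a maximizer $t$.

Fix $u\in[\gamma,1-\gamma]^K$, and let $t^\circ$ minimize $V(t)-u^\top Qt$. By Lemma 4.3, this function has a subgradient of norm at most $2\lambda L$ at $t=u$. Strong convexity gives $\|t^\circ-u\|_2\le4\lambda L\le\gamma/(4L)$. Hence $t^\circ\in\mathcal T$ and $\|\nabla f(t^\circ)-\nabla f(u)\|_1\le\gamma/4$. Applying Lemma 4.3 to $Qu\in\partial V(t^\circ)$ yields

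$$\|Qt^\circ-Qu-\lambda\nabla f(u)\|_1\le\lambda\gamma/2 .$$

For any maximizer $t$, Lemma 4.4 gives

$$V(t)-u^\top Qt-\eta\le W(t)-u^\top Qt\le W(t^\circ)-u^\top Qt^\circ\le V(t^\circ)-u^\top Qt^\circ .$$

By strong convexity, $\|t-t^\circ\|_2\le2\sqrt\eta$. Thus $\|Qt-Qt^\circ\|_1\le2m^2\sqrt\eta=\lambda\gamma/2$, and (9) follows.

Finally, give every arc the capacity $\sum_v|d_v|+K$. Basic optimal flows respect this bound, so $C$ is unchanged on $[0,1]^K$. □

## 5 HARD INSTANCES

By (3), no separable quadratic can replace $q$ in Theorem 2 when $K\ge2$. A separable revenue must therefore be given some way to cancel the term $(\sum_ku_k)^2$. One further interconnect is enough, and so is one dam together with a second scenario.

We reduce from the following problem, which is CLS-hard by Theorem 4.1 of Fearnley et al. (2022). The input is $\varepsilon_0>0$, a constant $L$, and polynomial-time evaluable arithmetic circuits for a function $f$ on $[0,1]^2$ and its gradient. Both are promised to be $L$-Lipschitz. The task is to find $u\in[0,1]^2$ such that, for $k=1,2$,

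$$u_k>0\ \Rightarrow\ \partial_kf(u)\le\varepsilon_0,\qquad u_k<1\ \Rightarrow\ \partial_kf(u)\ge-\varepsilon_0. \tag{10}$$

After subtracting $f(0)$ and enlarging $L$, we may assume that $f$ is admissible. We may also assume $\varepsilon_0\le1$. Put $\gamma=\varepsilon_0/(6L)$. It suffices to find $u\in[\gamma,1-\gamma]^2$ with

$$u_k>\gamma\ \Rightarrow\ \partial_kf(u)\le2\gamma,\qquad u_k<1-\gamma\ \Rightarrow\ \partial_kf(u)\ge-2\gamma. \tag{11}$$

Indeed, moving coordinates equal to $\gamma$ or $1-\gamma$ to 0 or 1 changes the gradient by at most $L\gamma$, which gives (10).

**Theorem 3** *STATIONARY-PLAN is CLS-complete in each of the following cases, even when every revenue is $e_k^2/2$ plus a linear term:*

- *(a) three interconnects, one scenario and no dam;*
- *(b) two interconnects, two equally likely scenarios and one dam.*

*Proof.* Membership is part of Theorem 1. In both reductions we take $\varepsilon=\lambda\gamma/2$, with $\lambda$ from Theorem 2.

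(a) Apply Theorem 2 to $f$ with $K=2$. Make its ground the third interconnect, with the demand that makes all demands sum to zero. Join this node to a new ground by two opposite arcs of cost 5 and large capacity. Writing $u=(e_1,e_2)$, we have

$$c(e)=C(u)+5|e_1+e_2+e_3| .$$

Take $r_k=e_k^2/2$ and $E=[\gamma,1-\gamma]^2\times[-3,1]$.

If $e_1+e_2+e_3\ne0$, then moving $e_3$ toward $-e_1-e_2$ raises the profit at a rate of at least $5-3>\varepsilon$. So every $\varepsilon$-stationary plan lies on the plane $e_1+e_2+e_3=0$, where $p=q(u)-C(u)$.

Move $u_k$ at rate $\pm1$ and $e_3$ at rate $\mp1$. By (9), the derivative of $p$ in this direction is at least $\mp\lambda\partial_kf(u)-\lambda\gamma$. Whenever the move is feasible, this derivative is at most $\varepsilon$. Hence (11) holds.

(b) Apply Theorem 2 with $K=3$ to the function $(u_1,u_2,u_3)\mapsto f(u_1,u_2)$. Nodes 1 and 2 are the interconnects, with $E=[\gamma,1-\gamma]^2$. Place at node 3 a dam of zero cost with output $x\in[0,1-2\gamma]$, and write $u_3=1-\gamma-x$.

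In the first scenario, use the network of Theorem 2 with the demand at node 3 raised by $1-\gamma$. Its cost is $C(e_1,e_2,u_3)$.

In the second scenario, all those arcs have capacity zero, and all demands vanish except for a demand of $-\gamma$ at node 3. The following arcs have large capacity in this scenario and zero capacity in the first:

- free arcs in both directions between nodes 1 and 3;
- arcs of cost 6 in both directions between the ground and node 1;
- a free arc from the ground to node 2.

The cost of the second scenario is $6|e_1+u_3-1|$.

By (9), $C$ is 5-Lipschitz in $u_3$ on $[\gamma,1-\gamma]^3$. The optimal first-stage decision therefore has $u_3=1-e_1$, and $c(e)=\frac12C(e_1,e_2,1-e_1)$. On this plane the quadratic is separable:

$$q(e_1,e_2,1-e_1)=(e_1^2-e_1)+(e_2^2+e_2)+1. \tag{12}$$

Take $r_1=(e_1^2-e_1)/2$ and $r_2=(e_2^2+e_2)/2$. Then

$$p(e)=\tfrac12(q-C)(e_1,e_2,1-e_1)-\tfrac12 .$$

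Applying (9) along the directions $\pm(1,0,-1)$ and $\pm(0,1,0)$ shows that every $\varepsilon$-stationary plan satisfies (11). □

Unused interconnects, duplicate scenarios and idle dams preserve hardness. Every combination of the three counts that Theorem 1 does not place in polynomial time is therefore CLS-complete.

The convergence theorem of Wollega, Ghosh, and Squillante (2016) concerns a differentiable expected cost. Differentiability does not remove the difficulty.

**Corollary 1** *With three interconnects and no dam, finding an $\varepsilon$-stationary plan remains CLS-hard when the demands at the interconnects have independent uniform perturbations, whose width is part of the input. In these instances $p$ is continuously differentiable.*

*Proof.* In instance (a), restrict $u$ to $[2\gamma,1-2\gamma]^2$. Add independent noises $\xi_k$, uniform on $[-\lambda\gamma/3,\lambda\gamma/3]$, to the three demands. The expected cost $\mathbb E\,c(e+\xi)$ is the average of a continuous function over a moving cube, so it is continuously differentiable.

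As before, an $\varepsilon$-stationary plan has $|e_1+e_2+e_3|\le\lambda\gamma$. Consider the direction that raises $u_k$ and lowers $e_3$. The derivative of the revenue is $e_k-e_3$, which is within $\lambda\gamma$ of $\partial_kq(u)$. By (9) and the linearity of $\nabla q$, the derivative of the expected cost is within $(1+L)\lambda\gamma$ of $\partial_kq(u)+\lambda\partial_kf(u)$.

So the analogue of (11) holds on the smaller box, with tolerance $4L\gamma$. Rounding to the boundary adds at most $2L\gamma$, which gives (10). □

The construction also applies to concave-cost network flow.

**Corollary 2** *Finding a KKT point of a capacitated single-commodity minimum-cost flow problem with binary-encoded data is CLS-hard, even if two arcs have concave quadratic costs and all other costs are linear.*

*Proof.* Take the network of Theorem 2 used in (b), and raise the demand at node 3 by 1. Add an arc $(1,3)$ with flow $e_1$ and cost $e_1-e_1^2$. Add an arc $(2,0)$ with flow $e_2$ and cost $-e_2-e_2^2$. Restrict both flows to $[\gamma,1-\gamma]$.

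A KKT point minimizes the linearized cost over all feasible flows. By (12), its pair $(e_1,e_2)$ is therefore 0-stationary for $(q-C)(e_1,e_2,1-e_1)$, and (11) follows as in (b). □

These instances use numbers with polynomially many bits and an exponentially small tolerance. They do not rule out asymptotic convergence, or running times polynomial in $1/\varepsilon$ and the magnitude of the data. They show that, in the cases of Theorem 3, no method is polynomial in the input length and $\log(1/\varepsilon)$ unless every problem in CLS is solvable in polynomial time. This holds even when the inner problem is solved exactly, with no sampling error.
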